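# GENERIC MERGING AND ROBUST MULTIPLICITY OF EFFICIENT PATHS IN CLOSED LEONTIEF MODELS

Claude

*Autonomous unpublished manuscript*

An indecomposable, non-singular, non-cyclic Leontief technology may have many efficient programs from the same positive stocks. We ask whether this is an accident. If the characteristic polynomial of the capital matrix has full Galois group, as it has for almost every matrix, all these programs coincide after finitely many periods. Irreducibility of the polynomial is not enough. Nevertheless, with 59 or more sectors uniqueness fails on an open set of matrices and initial stocks.

## 1. Introduction

This paper asks how far efficiency over an infinite horizon determines the path of a closed Leontief economy. The turnpike theorems of McKenzie (1963) and Tsukui (1966) describe the middle part of a long efficient program. Furuya and Inada (1962) obtain a unique infinite efficient program, under assumptions that exclude the Leontief model. The closest work is Alkan (1979). For an indecomposable, non-singular, non-cyclic technology, he shows that the efficient programs from given positive stocks eventually use full capacity and share their supporting prices. He also gives a three-sector example with a continuum of efficient programs that never meet again.

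Does such multiplicity survive a change in the coefficients? We know of no earlier treatment of this question. An ordinary linear program has at most one solution for almost every objective, but that argument does not apply here. The capital matrix itself determines the objective, and the same coefficients recur at every date.

Under Alkan's assumptions the answer has two parts. *Permanent* divergence is an arithmetic accident. If the Galois group of the characteristic polynomial is sufficiently transitive, all efficient programs from the same positive stocks merge in finite time (Theorem 1). This covers almost every matrix, with no exceptional initial stocks. *Temporary* divergence need not be an accident. For every $n\ge 59$ there is an open set of $n$-sector matrices and initial stocks with a continuum of efficient programs, and for large $n$ its dimension can be at least about $n/4$ (Theorem 2).

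Galois conjugation has been used to put eigenspaces in general position by Matheus, Möller and Yoccoz (2015), in the study of Lyapunov exponents; Lemma 1 is an elementary argument of that kind. The arrangement of rents in section 4 was suggested by the geometry of parallel redrawings, for which see Whiteley (1989). No result of those two papers is needed.

## 2. The model and known facts

We recall the model of Alkan (1979) and the facts about it that will be used.

*Notation.* Superscripts $i,j$ denote coordinates. The inequalities $\ge$ and $>$ between vectors hold in every coordinate. Quantities are columns and prices are rows. The capital matrix $A$ is non-negative, of order $n\ge2$.

*Definitions.* (1) A *program* from $z$ is a sequence of stocks $(z_t)$ with $z_0=z$ whose *outputs* and *idle stocks*
$$x_t=z_{t+1}-z_t,\qquad u_t=z_t-Ax_t$$
are non-negative. It is *efficient* if no program $(z'_t)$ from $z$ has $z'_t\ge z_t$ and $z'_t\ne z_t$ at some date. The set of efficient programs from $z$ is $K^z$.

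(2) A *price sequence* is a sequence $p_t\ge0$ whose *rents* and *losses*
$$r_t=p_t-p_{t+1},\qquad v_t=r_tA-p_{t+1}$$
are non-negative. It *supports* a program if $p_tz_t$ is constant. The same terms are used over a finite horizon.

(3) Given a price sequence, $L_t=\{i\mid r_t^i>0\}$ is the set of scarce goods, and $J_t=\{j\mid v_t^j=0\}$ is the set of goods that can be produced without loss.

Whatever the signs of the variables,
$$p_tz_t-p_{t+1}z_{t+1}=r_tz_t-p_{t+1}x_t=r_tu_t+v_tx_t. \tag{1}$$
Thus $p_tz_t$ is non-increasing along any program, and support means that
$$u_t^i=0\quad(i\in L_t),\qquad x_t^j=0\quad(j\notin J_t). \tag{2}$$
For any program, any price sequence and any two dates, we also have
$$r_sz_t\ge r_sAx_t\ge p_{s+1}x_t. \tag{3}$$

Unless stated otherwise, $z>0$ and $A$ satisfies Alkan's three assumptions.

(H.1) *$A$ is indecomposable.*

Let $\lambda$ be its Frobenius root, let $e>0$ and $\bar e>0$ be right and left Frobenius vectors, and put $\mu=1+1/\lambda$.

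(H.2) *Neither $0$ nor $-1$ is an eigenvalue of $A$.*

(H.3) *No eigenvalue $\lambda'\ne\lambda$ has $|1+1/\lambda'|=\mu$.*

Put $C=\mu^{-1}(I+A^{-1})$ and $V=\{w\in\mathbb R^n\mid C^tw\to0\}$. Then $k=\dim V$ is the number of eigenvalues with $|1+1/\lambda'|<\mu$.

**The Turnpike Proposition.** (i) *$K^z$ is not empty. A program from $z$ is efficient if and only if it is supported by a price sequence with $p_0\ne0$.*

(ii) *Such a price sequence supports every program in $K^z$. There is a date $N$ such that $r_t>0$ and $v_t=0$ for $t\ge N$. Moreover $p_NV=\{0\}$, and $z_N-z'_N\in V$ for any two programs in $K^z$.*

(iii) *Along any program $\mu^{-t}\bar ez_t$ is non-increasing. Its limit is maximized, among programs from $z$, by the efficient ones.*

This is in substance Theorems 1 and 2 of Alkan (1979), together with facts from their proofs. A short proof is given in the appendix. It follows that $K^z$ is a convex set of finite dimension.

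## 3. The merging property

The main result of this section (Theorem 1) says that the difference $z_N-z'_N$ in the proposition is usually zero. Let $F$ be the subfield of $\mathbb R$ generated by the entries of $A$, so that $F=\mathbb Q$ for a rational matrix. Consider the condition

(H.4) *The eigenvalues of $A$ are distinct, and the Galois group over $F$ of its characteristic polynomial acts transitively on the $k$-element sets of eigenvalues.*

It holds, whatever $k$ may be, when the group is the symmetric group $S_n$.

**Lemma 1.** *Assume (H.4). If a subspace $X\subset\mathbb R^n$ has a basis in $F^n$, then $X\cap V=\{0\}$ or $X+V=\mathbb R^n$.*

*Proof.* We complexify all subspaces. Choose eigenvectors of $A$ with coordinates in the splitting field. For a set $\Sigma$ of eigenvalues, let $V_\Sigma$ be the span of the corresponding eigenvectors.

The number $\dim(X+V_\Sigma)$ is the rank of the matrix formed by these eigenvectors and the given basis of $X$. An element $\psi$ of the Galois group preserves ranks, fixes that basis, and carries an eigenvector for $\lambda'$ to one for $\psi(\lambda')$. By (H.4), $\dim(X+V_\Sigma)$ is therefore the same for all $\Sigma$ with $k$ elements.

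Some $n-\dim X$ eigenvectors complete the basis of $X$ to a basis of $\mathbb C^n$. Taking a $k$-element subset or superset of them, we see that the common dimension is $\min(n,\dim X+k)$. Since $V$ is one of the spaces $V_\Sigma$, the lemma follows. ∎

**Theorem 1.** *Assume (H.1)–(H.4). For every $z>0$ there is a date from which all programs in $K^z$ coincide.*

*Proof.* Take $(p_t)$ and $N$ as in the proposition. Let $X$ be the set of sums $\xi_0+\dots+\xi_{N-1}$, where the vectors $\xi_t\in\mathbb R^n$ satisfy
$$\xi_t^j=0\quad(j\notin J_t),\qquad \Big(\sum_{s<t}\xi_s-A\xi_t\Big)^i=0\quad(i\in L_t).$$
The stocks and prices enter these equations only through the sets $L_t,J_t$. All coefficients lie in $F$, so $X$ has a basis in $F^n$.

Apply (1) to the outputs $\xi_t$ with zero initial stock, and sum over $t<N$. This gives $p_NX=\{0\}$. Also $p_NV=\{0\}$ and $p_N\ne0$, so $X+V\ne\mathbb R^n$. By Lemma 1, $X\cap V=\{0\}$.

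Any two programs in $K^z$ satisfy (2). Hence $z_N-z'_N\in X\cap V$, and $z_N=z'_N$. From date $N$ on neither program has idle stocks, so both follow $z_{t+1}=(I+A^{-1})z_t$. ∎

**Corollary.** *The conclusion of Theorem 1 holds, for all $z>0$ at once, in the following cases.*

(i) *$A$ has positive entries that are algebraically independent over $\mathbb Q$. This excludes only a null and meagre set of non-negative matrices.*

(ii) *$A$ has entries in $\{1,\dots,Q\}$, apart from a proportion of such matrices that tends to zero as $Q\to\infty$ with $n$ fixed.*

(iii) *$A$ satisfies (H.1)–(H.3), its characteristic polynomial is irreducible over $F$, and $k\in\{0,1,n-1\}$. The last condition is automatic for $n\le3$.*

*Proof.* If a positive matrix violates (H.3), its eigenvalues satisfy
$$\lambda_i^2(1+\lambda_j)(1+\lambda_l)-(1+\lambda_i)^2\lambda_j\lambda_l=0$$
for some $i$ and some $j,l\ne i$; take $\lambda_i=\lambda$ and $\lambda_l=\overline{\lambda_j}$. The product of all these expressions is a non-zero symmetric polynomial. Thus (H.1)–(H.3) hold for all positive matrices outside the zero set of one non-zero integer polynomial in the entries.

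A matrix of indeterminates has Galois group $S_n$, because it specializes to the companion matrix of a rational polynomial with that group. This proves (i). By the quantitative form of Hilbert's irreducibility theorem [Cohen (1981)], the integer specializations that change the Galois group have density zero. This proves (ii). For (iii), a transitive group is transitive on sets of size $0$, $1$ or $n-1$. ∎

Thus a rational three-sector matrix whose efficient programs never merge must have a rational eigenvalue. In Alkan's example the eigenvalues of $A$ are $2,-3/4,-3/4$. With four sectors, irreducibility no longer suffices.

*An Example with Irreducible Characteristic Polynomial.* Let
$$M=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad W=\begin{pmatrix}1&3\\2&1\end{pmatrix},\qquad A=M\otimes W=\begin{pmatrix}2W&W\\W&W\end{pmatrix}.$$
The four eigenvalues $\tfrac12(3\pm\sqrt5)(1\pm\sqrt6)$ are distinct and conjugate over $\mathbb Q$. The numbers $1+1/\lambda'$ are approximately $1.11$, $1.76$, $0.74$ and $-0.81$, the first being $\mu$. So (H.1)–(H.3) hold, and $V=\mathbb R^2\otimes w$, where $w$ is an eigenvector of $W$ for $1-\sqrt6$.

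Let $f>0$ be a left Frobenius vector of $W$. Put $M'=(1+\sqrt6)M$ and
$$D=M'(I+M')^{-1}=\frac{M'+(\det M')I}{\det(I+M')}>0.$$
Define $r_t=\big((1,0)D^t\big)\otimes f$ and $p_t=r_t(I+A)$. Then $p_{t+1}=r_tA$, so $(p_t)$ is a price sequence with rents $r_t$, no losses, and $L_0=\{1,2\}$.

Take $u_0=(0,0,\delta,\delta)^{\mathsf T}$ with $\delta>0$ so small that $x_0=(I+A)^{-1}(e-u_0)>0$. Put $z=e-x_0=Ax_0+u_0>0$. The vector $\xi=(1,-2)^{\mathsf T}\otimes w$ lies in $V$, and the first two coordinates of $A\xi$ vanish. Set
$$z_0^\varepsilon=z,\qquad z_t^\varepsilon=\mu^{t-1}(e+\varepsilon C^{t-1}\xi)\quad(t\ge1).$$
For small $|\varepsilon|$ all outputs are positive, since $C^t\xi$ is bounded. Only goods 3 and 4 are ever idle, and only at date 0. By (2) these programs are all efficient. No two of them agree at any date $t\ge1$. ∎

## 4. Robust multiplicity

Theorem 1 leaves open whether, for a generic matrix, efficient programs can separate and meet again. Theorem 2 will show that they can. The obvious way would be to interchange the order in which two goods are produced, and we first show that this is generically impossible.

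**Lemma 2.** *Let $(p_t)$, with $p_0\ne0$, support $(z_t)$. Then $r_tx_t$ is positive and non-increasing, and the vectors $r_t$ are pairwise distinct.*

*Proof.* Put $h_t=r_tz_t=p_{t+1}x_t$. By (3),
$$h_{t+1}=r_{t+1}z_t+r_{t+1}x_t\ge p_{t+2}x_t+r_{t+1}x_t=h_t,$$
$$h_t+r_tx_t=r_tz_{t+1}\ge p_{t+1}x_{t+1}=h_{t+1}+r_{t+1}x_{t+1}.$$
So $r_tx_t$ is non-increasing. It is positive for large $t$, when $r_t>0$ and $Ax_t=z_t>0$, and hence for all $t$. If $r_s=r_t$ with $s<t$, then
$$h_t=r_sz_t\ge p_{s+1}x_t\ge p_tx_t=h_t+r_tx_t,$$
a contradiction. ∎

**Lemma 3.** *If the entries of $A$ are algebraically independent, the outputs of two distinct programs in $K^z$ differ at three or more dates.*

*Proof.* Otherwise, by the corollary, the differences are some $\xi\ne0$ at a date $s$ and $-\xi$ at a date $t>s$. Let $J$ be the support of $\xi$. By (2), $J\subset J_s\cap J_t$, the vector $A\xi$ vanishes on $L_s$, and $(I+A)\xi$ vanishes on $L_t$. Hence $J\cap L_s\cap L_t$ is empty. Also by (2), no good in $J$ is scarce strictly between $s$ and $t$.

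Let $D$ be the diagonal matrix with ones on $L_t$ and zeros elsewhere. Let $M$ be the submatrix of $A+D$ with rows $L_s\cup L_t$ and columns $J$. It has maximal rank and annihilates $\xi$, so its rows are independent. For $j\in J$,
$$((r_s-r_t)A)^j=p^j_{s+1}-p^j_{t+1}=r_t^j,\qquad ((r_s-r_t)D)^j=-r_t^j.$$
Therefore $r_s=r_t$, contrary to Lemma 2. ∎

Our construction uses six dates. Fix integers $d\ge19$ and $1\le m\le d-3$. There will be a set $G$ of $d$ goods, among them $c_0,\dots,c_{13}$ and $g_0,\dots,g_4$, and three further blocks $P_1,P_2,P_3$ with $2d+m$ goods in all. One last good is added in Lemma 5. The auxiliary matrices in Lemmas 4–6 are not required to satisfy (H.1)–(H.3).

Define $\sigma_b(t)$ and $\phi_b(t)$, for $b=1,2,3$, by the following table. At the other dates $t\le13$ put $\sigma_b(t)=0$ and $\phi_b(t)=3$.

| $t$ | 0 | 1 | 3 | 5 | 7 | 12 |
|---|---|---|---|---|---|---|
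| $\sigma_1$ | 1 | 0 | −1 | −1 | 0 | 1 |
| $\sigma_2$ | −1 | 1 | 1 | 0 | −1 | 0 |
| $\sigma_3$ | 0 | −1 | 0 | 1 | 1 | −1 |
| $\phi_1$ | 2 | 3 | 2 | 1 | 3 | 1 |
| $\phi_2$ | 2 | 2 | 1 | 4 | 1 | 3 |
| $\phi_3$ | 4 | 2 | 3 | 2 | 1 | 1 |

Put $(\tau_1,\tau_2,\tau_3)=(4,2,6)$. The function $\sigma_b$ is non-zero at two *early* dates before $\tau_b$ and at two *late* dates after it, with opposite signs within each pair. Also $\sum_b\sigma_b(t)=0$ for every $t$.

For $t\le13$, let $J_t^*$ consist of $c_t$ and the blocks $P_b$ with $\sigma_b(t)\ne0$. Let
$$L_{\tau_b}^*=G\cup P_b,\qquad L_{13}^*=G\cup P_1\cup P_2\cup P_3,\qquad L_t^*=G\ \text{ otherwise}.$$

For a matrix $A$, let $A_b$ be the submatrix with rows $G$ and columns $P_b$. Let $Z(A)$ be the kernel of
$$\Phi_A(\zeta_1,\zeta_2,\zeta_3)=(A_1\zeta_1-A_2\zeta_2,\ A_2\zeta_2-A_3\zeta_3),\qquad \zeta_b\in\mathbb R^{P_b}.$$
Then $\dim Z(A)\ge m$ for every $A$. The *exchange* $\zeta\in Z(A)$ adds $\sum_b\sigma_b(t)\zeta_b$ to the output $x_t$ for each $t\le13$. We claim that
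$$\text{an exchange does not alter } z_t\ (t\ge13),\quad x_t^j\ (j\notin J_t^*),\quad\text{or } u_t^i\ (i\in L_t^*). \tag{4}$$
Indeed, the stocks of $G$ do not change, and their use changes by $\sum_b\sigma_b(t)A_b\zeta_b=0$. The stocks of $P_b$ are restored by the dates $\tau_b$ and $13$, at which no output changes.

It remains to find an economy in which exchanges are feasible along efficient programs.

**Lemma 4.** *There are blocks $P_b$, a non-negative matrix $B$ of order $3d+m$, a program $(z_t^*)_{t\le14}$ with $z_0^*>0$, and a price sequence $(p_t)_{t\le14}$ with $p_{14}>0$, such that for $t\le13$:*

(a) *$x_t^*$ is positive exactly on $J_t^*$, and $v_t$ vanishes exactly on $J_t^*$;*

(b) *$r_t$ is positive exactly on $L_t^*$, and $u_t^*$ vanishes exactly on $L_t^*$.*

*Moreover each $B_b$ has independent columns, and $\Phi_B$ maps onto $\mathbb R^{2d}$.*

*Proof. Step 1: the rents of $G$.* Define
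$$R_{13}=2000,\qquad R_{t-1}-R_t=36-t\quad(2\le t\le13),\qquad R_0-R_1=122.$$
Put $\eta_0=123$ and $\eta_t=35.5-t$ for $1\le t\le13$. Every decrement of $R$ before date $t$ exceeds $\eta_t$, and every later one is smaller. Hence
$$R_s-R_t>(t-s)\eta_t\qquad(s\ne t). \tag{5}$$

Let $\rho_t\in\mathbb R^G$ have the coordinate $R_t$ at $g_0$, $\phi_b(t)$ at $g_b$ for $b=1,2,3$, and $10-\sum_b\phi_b(t)$ at $g_4$. All its other coordinates are $1$. Then $\rho_t>0$. From the table, and from $R_3-R_7=122$ and $R_1-R_5=R_7-R_{12}=130$, we get
$$\delta_1:=\rho_0-\rho_3=\rho_5-\rho_{12},\qquad \delta_2:=\rho_0-\rho_1=\rho_3-\rho_7,\qquad \delta_3:=\rho_1-\rho_5=\rho_7-\rho_{12}.$$
The first of these equalities follows from the other two. On $g_1,g_2,g_3$ the $\delta_b$ are $(0,1,1)$, $(-1,0,2)$ and $(2,-2,0)$, so they are independent. Each has entries of both signs, since its entries on $g_1,\dots,g_4$ sum to zero.

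*Step 2: the blocks.* Let $H_b=\{h\in\mathbb R^G\mid\delta_bh=0\}$. For $h\in H_b$, the cost $\rho_th$ has a single value $\pi'(h)$ at the early dates of $b$, and a single value $\pi''(h)$ at the late dates. Call $h$ *admissible* if $h>0$ and
$$\pi''(h)<\pi'(h)<\rho_th\qquad\text{whenever }\sigma_b(t)=0.$$
The unit vector of $g_b$ lies in $H_b$ and satisfies the displayed inequalities. Since $H_b$ also contains a positive vector, the admissible vectors form a non-empty open subset of $H_b$.

Take an admissible basis of $H_b$ as the columns of $B_b$. The kernel of $\Phi_B$ is then isomorphic to $H_1\cap H_2\cap H_3$, so its rank is $3(d-1)-(d-3)=2d$. Delete columns, keeping this rank, until $2d+m$ remain. These columns define the goods of the blocks. Their entries outside the rows $G$ are zero.

If $j\in P_b$ has column $h$, set
$$p_t^j=\pi'(h)\quad(t\le\tau_b),\qquad p_t^j=\pi''(h)\quad(\tau_b<t\le13),\qquad p_{14}^j=\pi''(h)/2.$$
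With rents $\rho_t$ on $G$, the rents and losses of these goods are as (a) and (b) require. All the rents $r_t$ are now fixed.

*Step 3: the quantities.* Let $\varepsilon>0$ be small. Start with one unit of $g_0$ and $\varepsilon$ units of every other good. At date $t$ produce $\eta_t$ units of $c_t$ and $\varepsilon^2$ units of every other good in $J_t^*$.

Write $a_j$ for column $j$ of $B$. Let $a_{c_t}$ vanish outside $L_t^*$, and define it on $L_t^*$ by
$$\eta_ta_{c_t}=z_t^*-\varepsilon^2\sum_{j\in J_t^*\setminus\{c_t\}}a_j.$$
These entries are positive for small $\varepsilon$. The goods in $L_t^*$ are fully used at date $t$, and the others are not used at all. Thus $x_t^*$ and $u_t^*$ are as required.

*Step 4: the prices of $G$.* Set
$$p_{s+1}^{c_t}=r_ta_{c_t}+t-s\qquad(-1\le s\le13),$$
which gives $c_t$ the rent $1$ at every date. These prices are positive for small $\varepsilon$, because $R_t/\eta_t\ge2000/123>13$.

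The vector $r_s-r_t$ vanishes on $c_0,\dots,c_{13}$. Among the other coordinates of $\eta_ta_{c_t}$, the one at $g_0$ is $1+O(\varepsilon^2)$ and the rest are $O(\varepsilon)$. Therefore
$$\eta_tv_s^{c_t}=(r_s-r_t)\eta_ta_{c_t}-(t-s)\eta_t=R_s-R_t-(t-s)\eta_t+O(\varepsilon).$$
This is exactly zero for $s=t$. By (5) it is positive for $s\ne t$ when $\varepsilon$ is small.

The remaining goods of $G$ are not produced. Give each of them the terminal price $1$; its rents then determine its earlier prices. Take as its column a multiple of the unit vector of $g_0$ so large that all its losses are positive. ∎

Next we make this program end on a turnpike.

**Lemma 5.** *One good can be added to the economy of Lemma 4 so that the enlarged matrix $A^*$ is non-negative and indecomposable, (a) and (b) hold with the same sets, and the enlarged vectors $z_{14}^*$ and $p_{14}$ are right and left Frobenius vectors of $A^*$.*

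*Proof.* Write $y=z_{14}^*$ and $q=p_{14}$. For $s,t\le13$ we have $r_sx_{13}^*=\eta_{13}>0$, so by (3)
$$r_sy>r_sz_t^*\ge p_{s+1}x_t^*\ge qx_t^*.$$
Choose $\theta$ with $\max_tqx_t^*<\theta<\min_sr_sy$. For large $\lambda$ put
$$A^*=\begin{pmatrix}B&\lambda y-By\\[4pt] \dfrac{\lambda q-qB}{\lambda\theta}&\lambda-\dfrac{\lambda qy-qBy}{\lambda\theta}\end{pmatrix}.$$
The last row and column are positive, so $A^*$ is indecomposable. Multiplication shows that $(y,1)$ and $(q,\lambda\theta)$ are positive right and left eigenvectors for $\lambda$.

Give the new good the constant stock $1$ and the constant price $\lambda\theta$. Its output and rent are zero, so the old idle stocks and losses are unchanged. Its own idle stock and loss at date $t$ are
$$1-qx_t^*/\theta+O(1/\lambda)\qquad\text{and}\qquad\lambda(r_ty-\theta)-r_tBy.$$
Both are positive for large $\lambda$. ∎

**Lemma 6.** *Every 14-period program for $A^*$ from $z_0^*$ that is supported by $(p_t)$ is obtained from $(z_t^*)$ by an exchange in $Z(A^*)$.*

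*Proof.* Let $\Delta$ denote the difference from the starred program. By (2), $\Delta x_t$ vanishes outside $J_t^*$, and $\Delta z_t=A^*\Delta x_t$ on $L_t^*$.

The good $c_{13}$ is not produced before date 13, is the only good produced then, and has a positive diagonal coefficient. Its row gives $\Delta x_{13}=0$, and hence $\Delta z_{13}=0$. Each $c_t$ is produced at only one date, so its output is unchanged. Only the outputs of the blocks can therefore change.

No block is produced at date $\tau_b$, so $\Delta z_{\tau_b}$ vanishes on $P_b$. Together with $\Delta z_{13}=0$, this shows that the $P_b$-part of $\Delta x_t$ has the form $\sigma_b(t)\zeta'_b$ at the early dates and $\sigma_b(t)\zeta''_b$ at the late dates. The rows $G$ at the dates $0,3,7,12,5$ give, in this order,
$$B_2\zeta'_2=B_1\zeta'_1=B_2\zeta''_2=B_3\zeta''_3=B_1\zeta''_1=B_3\zeta'_3.$$
The columns of each $B_b$ are independent, so $\zeta'=\zeta''\in Z(A^*)$. ∎

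**Theorem 2.** *Let $d\ge19$, $1\le m\le d-3$ and $n=3d+m+1$; every $n\ge59$ has this form. There is a non-empty open set of pairs $(A,z)\in\mathbb R^{n\times n}\times\mathbb R^n$, all positive and satisfying (H.1)–(H.3), on which $\dim K^z\ge m$.*

*Proof.* By the proof of the corollary, (H.1)–(H.3) hold on an open dense set of positive matrices. It is therefore enough to prove $\dim K^z\ge m$ for all pairs near $(A^*,z_0^*)$ that satisfy these assumptions.

Suppose this fails along a sequence $(A^\nu,z^\nu)\to(A^*,z_0^*)$, and choose an efficient program $(z_t^\nu)$ for each pair. Since $A^*$ is indecomposable, the Frobenius roots converge, and we may normalize the Frobenius vectors so that $e^\nu\to z_{14}^*$ and $\bar e^\nu\to p_{14}$. By part (iii) of the proposition, the stocks up to date 14 are bounded. Passing to a subsequence, we may assume that they converge to a 14-period program $(\hat z_t)$ for $A^*$.

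We first show that $(p_t)$ supports $(\hat z_t)$. Fix $0<\gamma<1$. For $(A^*,z_0^*)$, the outputs $\gamma x_t^*$ leave the positive idle stocks $(1-\gamma)z_0^*+\gamma u_t^*$, and they end at a stock strictly greater than $\gamma z_{14}^*$. For large $\nu$ they are therefore feasible for $(A^\nu,z^\nu)$ and end at a stock of at least $\gamma e^\nu$. Continue from there with the outputs of balanced growth from $\gamma e^\nu$. Comparing this program with $(z_t^\nu)$ by part (iii) of the proposition gives
$$\bar e^\nu z_{14}^\nu\ge\gamma\,\bar e^\nu e^\nu.$$
Let $\nu\to\infty$ and then $\gamma\to1$. We obtain $p_{14}\hat z_{14}\ge p_{14}z_{14}^*=p_0z_0^*$, and support follows from (1).

By Lemma 6, $(\hat z_t)$ is obtained from $(z_t^*)$ by an exchange $\zeta\in Z(A^*)$. Since $\Phi_{A^*}$ is onto, the orthogonal projection on $Z(A)$ is continuous in $A$ near $A^*$. Hence there are $\zeta^\nu\in Z(A^\nu)$ with $\zeta^\nu\to\zeta$.

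Apply the exchange $-\zeta^\nu$ to $(z_t^\nu)$. Up to date 14, the resulting sequence converges to $(z_t^*)$. By (4), the only sign constraints affected are $x_t^j\ge0$ for $j\in J_t^*$ and $u_t^i\ge0$ for $i\notin L_t^*$, with $t\le13$. By (a) and (b), all these quantities have positive limits. So for large $\nu$, the exchange $-\zeta^\nu+\xi$ turns $(z_t^\nu)$ into a program for every sufficiently small $\xi\in Z(A^\nu)$.

Each of these programs agrees with $(z_t^\nu)$ at date 0 and from date 13 on. By (1), the prices supporting $(z_t^\nu)$ support it too, so it is efficient. These programs form a set of dimension $\dim Z(A^\nu)\ge m$, a contradiction. ∎

We close with a comment on the scope of the two theorems. For almost every pair in the open set of Theorem 2 both apply: there is a continuum of efficient programs, and all of them merge. The number 59 comes from the construction and is not claimed to be the least possible. Alkan (1979) states that uniqueness always holds with two sectors. For $3\le n\le58$, Theorem 1 gives generic merging, but we have not decided whether the efficient program is generically unique.

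## Appendix

*Proof of the Turnpike Proposition.* Normalize $\bar ee=1$. For any program put $y_t=\mu^{-t}z_t$. We have
$$\bar ez_{t+1}=\mu\bar ez_t-\lambda^{-1}\bar eu_t,\qquad z_{t+1}=(I+A^{-1})z_t-A^{-1}u_t.$$
Thus $\bar ey_t$ decreases to some $\alpha\ge0$, the sequence $(y_t)$ is bounded, $\mu^{-t}u_t\to0$, and $y_{t+1}-Cy_t\to0$. The limit points of $(y_t)$ form a bounded set invariant under $C$ and $C^{-1}$. By (H.3) and the simplicity of $\lambda$, they are multiples of $e$. Hence $y_t\to\alpha e$.

For any price sequence put $q_t=\mu^tp_t$. Then
$$q_te-q_{t+1}e=\lambda^{-1}\mu^tv_te,\qquad q_t-q_{t+1}C=\mu^tv_tA^{-1},$$
and in the same way $q_t\to\beta\bar e$ for some $\beta\ge0$. Consequently $p_tz_t$ decreases to $\alpha\beta$.

Suppose $(p_t)$ supports $(z_t)$ and $p_0\ne0$. Then $\alpha\beta=p_0z>0$, so
$$\mu^{-t}x_t\to(\mu-1)\alpha e>0,\qquad \mu^tr_t\to(1-\mu^{-1})\beta\bar e>0.$$
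By (2), there is $N$ with $r_t>0$ and $v_t=0$ for $t\ge N$. In particular every $p_t$ is positive. Any other program from $z$ has $p_tz'_t\le p_tz_t$. Hence $(z_t)$ is efficient, and $\alpha'\le\alpha$.

If $(z'_t)$ is also efficient, then $\alpha'=\alpha$, since otherwise $z_t>z'_t$ for large $t$. Then $p_tz'_t$ is non-increasing from $p_0z$ to the limit $\alpha\beta=p_0z$, so $(p_t)$ supports $(z'_t)$. Neither program has idle stocks from date $N$ on. Therefore $C^{t-N}(y_N-y'_N)=y_t-y'_t\to0$, that is, $z_N-z'_N\in V$. For $w\in V$ we have $q_Nw=q_tC^{t-N}w\to0$, so $p_Nw=0$.

All three assertions now follow once one supported program is known to exist. For each horizon $T$, maximize $\bar ez_T$ over programs from $z$. Linear programming duality gives a supporting price sequence with $p_T=\bar e$. Rescale it so that $p_0z=1$. At each fixed date, stocks and prices are bounded independently of $T$. A diagonal subsequence converges to an infinite program and a supporting price sequence with $p_0z=1$. ∎

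## References

Alkan, A.U., 1979, The efficient paths to infinity in closed Leontief models, Journal of Mathematical Economics 6, 75–83.

Cohen, S.D., 1981, The distribution of Galois groups and Hilbert's irreducibility theorem, Proceedings of the London Mathematical Society 43, 227–250.

Furuya, H. and K. Inada, 1962, Balanced growth and intertemporal efficiency in capital accumulation, International Economic Review 3, no. 1.

Matheus, C., M. Möller and J.-C. Yoccoz, 2015, A criterion for the simplicity of the Lyapunov spectrum of square-tiled surfaces, Inventiones Mathematicae 202; arXiv:1305.2033.

McKenzie, L.W., 1963, Turnpike theorems for a generalized Leontief model, Econometrica 31, no. 1–2.

Tsukui, J., 1966, Turnpike theorem in a generalized dynamic input–output system, Econometrica 34, 396–407.

Whiteley, W., 1989, A matroid on hypergraphs, with applications in scene analysis and geometry, Discrete and Computational Geometry 4, 75–95.
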